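# Solving nearly-separable quadratic optimization problems at a superlinear rate independent of the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** Semismooth Newton methods are analyzed for quadratic optimization problems (QPs) in which $N$ blocks are linked by $m$ inequalities. Curtis and Raghunathan proved local superlinear convergence under linear independence, strict complementarity in the blocks, and strong second-order sufficiency in the blocks. For a safeguarded method, we remove the first two assumptions and prove that $k$ iterations reduce the error by a factor $(C/k)^k$. The result is global for strictly convex QPs and local otherwise. The constant $C$ depends only on $m$, the number of inequalities per block, a Lipschitz constant, and an error bound modulus. With the Minimum operator, the method also terminates within $CN$ iterations. Both bounds are optimal in order among deterministic methods that evaluate the dual function and its first two derivatives. Finally, for strictly convex blocks, bounded multipliers and slacks, and all right-hand sides outside a set of small measure, the unmodified Newton iteration converges R-quadratically on a ball whose radius is independent of $N$. With the Minimum operator, it then terminates within $\log_2\log_2(2N)+2$ steps.

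**Keywords** Quadratic optimization problems · Dual decomposition · Semismooth Newton methods · Degeneracy · Evaluation complexity

**Mathematics Subject Classification** 49M15 · 49M27 · 90C20 · 90C33 · 90C60

## 1 Introduction

This paper concerns the problem

$$
\min_{x_1,\dots,x_N}\ \frac1N\sum_{i=1}^N\Big(\tfrac12x_i^TQ_ix_i+q_i^Tx_i\Big)\quad\text{s.t.}\quad \frac1N\sum_{i=1}^NA_ix_i\le b,\quad x_i\in\mathcal X_i\ \text{ for all } i. \tag{1.1}
$$

Here $N\ge2$, $b\in\mathbb R^m$, each $Q_i$ is symmetric, and each $\mathcal X_i\subseteq\mathbb R^n$ is a nonempty polyhedron defined by at most $p$ inequalities. The factors $1/N$ only fix the units. Pricing the coupling constraints with $\lambda\in\mathbb R^m$ gives the subproblems

$$
\min_{x_i\in\mathcal X_i}\ \tfrac12x_i^TQ_ix_i+(q_i+A_i^T\lambda)^Tx_i. \tag{1.2}
$$

Their local solutions $x_i(\lambda)$ form a KKT point of (1.1) when $\lambda$ solves the implicit complementarity problem (ICP)

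$$
0\le\lambda\perp F(\lambda)\ge0,\qquad F(\lambda):=b-\frac1N\sum_{i=1}^NA_ix_i(\lambda). \tag{1.3}
$$

Each evaluation of $F$ requires $N$ subproblem solves. One therefore wants few evaluations, however large $N$ is. The available guarantees are mainly of two kinds.

- *Uniform linear rates.* Dual gradient methods converge linearly at a rate governed by a Lipschitz constant and an error bound modulus [16]. For semismooth Newton methods in optimal control, the mesh-independence theorem of Hintermüller and Ulbrich [13] also gives a linear rate.
- *Asymptotic superlinear rates.* Newton-type methods converge superlinearly once the iterates are close to a solution. How close they must be depends on the location of the nonsmooth points of $F$.

We prove a rate that is both uniform and superlinear, and we show that it is the best such rate.

### 1.1 Semismooth Newton methods

Curtis and Raghunathan [8] write (1.3) as $\Phi(\lambda)=0$, where $\Phi$ is the Minimum operator $\Phi^{\min}$ or the Fischer operator $\Phi^{\rm FB}$. With a generalized Jacobian $H^k$, they iterate

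$$
\lambda^{k+1}=\lambda^k-(H^k)^{-1}\Phi(\lambda^k). \tag{1.4}
$$

Their main result [8, Theorem 2.2] gives BD-regularity and local Q-superlinear convergence under three assumptions: the linear independence constraint qualification (LICQ) for (1.1), strict complementarity in every subproblem, and the strong second-order sufficient condition (SSOSC) in every subproblem.

These assumptions make $F$ affine near the solution, but they do not control the size of that neighborhood. For example, take $N=3$, $m=n=1$, $Q_i=A_i=1$, $q_i=-1$, $b=0$, $\mathcal X_1=\mathbb R$, and $\mathcal X_2=\mathcal X_3=[-h,h]$. All three assumptions hold at $\lambda^*=1$, and the slopes of $F$ lie in $[1/3,1]$. Yet for every $h\in(0,1/2)$, iteration (1.4) with $\Phi^{\min}$ cycles between $1+2h$ and $1-2h$.

Several methods converge quickly under weaker regularity assumptions. Fischer et al. [11] treat nonisolated solutions under a piecewise error bound, using constrained subproblems. Hu et al. [14] combine an error bound with smoothness on an active manifold. Charisopoulos and Davis [5] accumulate linearizations and require a Hölder-type semismoothness estimate that is uniform along the solution set. Closest to our setting, Ding, Feng, and Li [9] give a globally convergent dual Newton method for degenerate polyhedral projection that is eventually superlinear. Applied to (1.3), these results do not give a superlinear rate that is uniform in $N$ and in the complementarity margins.

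For $m=n=1$ and strictly convex blocks, a safeguarded Newton method terminates in $O(N)$ iterations [7]. For fixed $m$, certain separable convex QPs can also be solved in linear time by direct access to the block data [17]. Such access lies outside the evaluation model considered here.

### 1.2 Our approach

Around any solution, a single block is poorly linearized at only a bounded number of length scales. Different blocks may be poorly linearized at different scales, but each has weight $1/N$. Hence the relative linearization error of $F$, *summed over all scales*, is bounded independently of $N$ (Lemma 2.1).

Our results are as follows.

1. **Every right-hand side (Theorem 3.1).** The successive error ratios of a safeguarded Newton method have a sum of at most $C$, which gives the rate $(C/k)^k$. The constant depends only on $m$, $p$, a Lipschitz constant, and an error bound modulus, which is automatically finite. Neither the LICQ nor strict complementarity is needed. The result is local under the subproblem SSOSC and global for feasible strictly convex QPs.

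2. **Optimality (Theorem 4.1).** With those parameters suitably fixed, the worst-case number of evaluations that deterministic methods need to reach accuracy $\varepsilon$ has order
$$
\min\Big\{N,\ \frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}.
$$

3. **Most right-hand sides (Theorem 5.1).** Suppose the blocks are strictly convex and the multipliers and slacks are bounded. Outside a set of vectors $b$ of measure $O(\delta)$, iteration (1.4) itself converges R-quadratically on a ball of radius proportional to $\delta^4$. With $\Phi^{\min}$, it terminates in $O(\log\log N)$ steps. The blocks are not assumed to be random.

Several ideas are borrowed. Counting bad scales is the principle of quantitative differentiation [6], and Radzik [20] bounds the number of steps of a one-dimensional Newton method by tracking changes of slope. Turning a bounded sum into an explicit superlinear rate is familiar from quasi-Newton theory [22]. Our safeguard follows [5] in combining accumulated linearizations, a steplength test, and a fallback method, and its null-space recursion is of ABS type [1]. The lower bound uses a resisting oracle [18]. Theorem 5.1 is a quantitative relative of the genericity results in [23].

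### 1.3 Notation

Norms are Euclidean or spectral, and $B(\lambda,R)$ is an open ball. Components and submatrices are written $\lambda_{[j]}$ and $M_{[JJ]}$. The positive part of $z$ is $z_+$, the pseudoinverse of $W$ is $W^\dagger$, and $\mathbf 1[\cdot]$ is an indicator. The map $\Pi_J$ sets all components outside $J$ to zero.

### 1.4 Organization

Section 2 bounds the linearization error. Section 3 presents the algorithm and the main theorem, and Sect. 4 proves the lower bound. Section 5 analyzes the unmodified iteration, and Sect. 6 concludes. The Appendix extends the uniform rate to strictly convex blocks with semialgebraic constraints.

## 2 Linearizing the ICP at all scales

We work in the following setting.

**Assumption 2.1** There are a ball $\mathcal D=B(\lambda^*,R)$, with $R\in(0,\infty]$, and continuous maps $x_i:\mathcal D\to\mathcal X_i$ such that each $x_i(\lambda)$ is a strict local minimizer of (1.2) and $\lambda^*$ solves (1.3).

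If all $Q_i\succ0$ and (1.1) is feasible, this holds with $R=\infty$.

It also holds, with some $R>0$, at any KKT point satisfying the subproblem SSOSC of [8]. That condition makes $Q_i$ positive definite on the span of the critical cone of (1.2). Over a polyhedron, this implies tilt stability: under small changes of the linear term, the minimizer in a fixed neighborhood is unique and Lipschitz continuous [19, Sect. 4].

We write $\Lambda^*$ for the set of solutions of (1.3) in $\mathcal D$.

Let $S_i(\lambda)$ be the face of $\mathcal X_i$ whose relative interior contains $x_i(\lambda)$. At most $K:=2^p$ faces occur for each $i$, and we consider only these. If the columns of $Z$ form a basis for the directions of such a face $S$, then strict local minimality gives $Z^TQ_iZ\succ0$. Thus the objective of (1.2) has a unique minimizer $x_{i,S}(\lambda)$ on the affine hull of $S$. Put

$$
y_i:=A_ix_i,\qquad y_{i,S}:=A_ix_{i,S},\qquad M_{i,S}:=A_iZ(Z^TQ_iZ)^{-1}Z^TA_i^T\succeq0,
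$$

with $M_{i,S}=0$ for a vertex. The map $y_{i,S}$ is affine with Jacobian $-M_{i,S}$, and $y_i(\lambda)=y_{i,S_i(\lambda)}(\lambda)$. Define

$$
M(\lambda):=\frac1N\sum_iM_{i,S_i(\lambda)},\qquad L_i:=\max_S\|M_{i,S}\|,
$$

and fix $L\ge\max\{1,\frac1N\sum_iL_i\}$. The matrix $M(\lambda)$ is the sensitivity matrix used in [8, Sect. 3.1]. An *evaluation* returns $F(\lambda)$ and $M(\lambda)$.

Along any segment in $\mathcal D$, the map $y_i$ is continuous and piecewise affine. Hence it is $L_i$-Lipschitz, and for all $\lambda,\lambda'\in\mathcal D$,

$$
F(\lambda)-F(\lambda')=\bar M(\lambda-\lambda')\quad\text{for some symmetric }\bar M\text{ with }0\preceq\bar M\preceq LI. \tag{2.1}
$$

The two operators have components $\Phi_{[j]}(\lambda)=\psi(\zeta_j)$, where $\zeta_j=(\lambda_{[j]},F_{[j]}(\lambda))$ and

$$
\psi(s,t)=\min\{s,t\}\qquad\text{or}\qquad\psi(s,t)=s+t-\sqrt{s^2+t^2}.
$$

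The second function has the opposite sign to that in [8], which does not affect (1.4). It is known [24] that

$$
(2-\sqrt2)\|\Phi^{\min}\|\le\|\Phi^{\rm FB}\|\le(2+\sqrt2)\|\Phi^{\min}\|. \tag{2.2}
$$

Both functions $\psi$ are concave and positively homogeneous. Any supergradient $(\alpha_j,\beta_j)$ at $\zeta_j$ is nonzero, lies in $[0,2]^2$, and satisfies $\psi(\zeta_j)=(\alpha_j,\beta_j)\cdot\zeta_j$. A *Newton matrix* at $\lambda$ is a matrix

$$
H=\operatorname{Diag}(\alpha)+\operatorname{Diag}(\beta)M(\lambda).
$$

These are the matrices that we use in (1.4). With $\ell:=4L$, we have $\|H\|\le\ell$, and $\Phi$ is $\ell$-Lipschitz.

Semismoothness says that the linearization error at distance $t$ is $o(t)$, with no uniformity over instances. The next lemma provides a uniform substitute.

**Lemma 2.1** *Under Assumption 2.1, for each $\bar\lambda\in\Lambda^*$ there is a nondecreasing function $\Omega\ge0$ such that*

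$$
\|\Phi(\lambda)-H(\lambda-\bar\lambda)\|\le\Omega(\|\lambda-\bar\lambda\|) \tag{2.3}
$$

*for all $\lambda\in\mathcal D$ and all Newton matrices $H$ at $\lambda$, and*

$$
\int_0^\infty\frac{\Omega(t)}{t^2}\,dt\le V:=4L(K+2m). \tag{2.4}
$$

*For $\Phi^{\min}$, the function $\Omega$ is a right-continuous step function that vanishes near $0$ and has at most $NK+m$ jumps. For $\Phi^{\rm FB}$, it satisfies $\Omega(t)=O(t^2)$ as $t\to0$.*

*Proof* Put $t=\|\lambda-\bar\lambda\|$ and $\bar\zeta_j=(\bar\lambda_{[j]},F_{[j]}(\bar\lambda))$. By homogeneity of $\psi$,

$$
\big(\Phi(\lambda)-H(\lambda-\bar\lambda)\big)_{[j]}=(\alpha_j,\beta_j)\cdot\bar\zeta_j+\beta_jE_{[j]}, \tag{2.5}
$$

where

$$
E:=F(\lambda)+M(\lambda)(\bar\lambda-\lambda)-F(\bar\lambda)=\frac1N\sum_i\big(y_i(\bar\lambda)-y_{i,S_i(\lambda)}(\bar\lambda)\big). \tag{2.6}
$$

The numbers $\epsilon_{i,S}:=\|y_i(\bar\lambda)-y_{i,S}(\bar\lambda)\|$ do not depend on $\lambda$. If $S=S_i(\lambda)$, then $y_i$ and $y_{i,S}$ agree at $\lambda$, so $\epsilon_{i,S}\le2L_it$. Therefore

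$$
\|E\|\le\Omega_F(t):=\frac1N\sum_i\sum_S\epsilon_{i,S}\,\mathbf 1[\epsilon_{i,S}\le2L_it].
$$

The integral of each summand against $t^{-2}dt$ is at most $2L_i$. Thus $\int_0^\infty\Omega_F(t)t^{-2}dt\le2KL$.

Now consider the first term on the right of (2.5). The point $\bar\zeta_j$ lies on a nonnegative coordinate axis. Let $\Delta_j=\|\bar\zeta_j\|$. The term vanishes if $\Delta_j=0$, so suppose $\Delta_j>0$.

For $\Phi^{\min}$, the term lies in $[0,\Delta_j]$. It vanishes if $2Lt<\Delta_j$, because the entries of $\zeta_j$ are then strictly ordered in the same way as those of $\bar\zeta_j$. It is therefore bounded by $\Omega_j(t):=\Delta_j\mathbf 1[\Delta_j\le2Lt]$.

For $\Phi^{\rm FB}$, we have $(\alpha_j,\beta_j)=(1,1)-u$ with $\|u\|\le1$, and $u=\zeta_j/\|\zeta_j\|$ if $\zeta_j\ne0$. The term equals $\Delta_j-u\cdot\bar\zeta_j\in[0,2\Delta_j]$. If $\|\zeta_j-\bar\zeta_j\|<\Delta_j$, then the angle $\theta$ between $\zeta_j$ and $\bar\zeta_j$ is acute, and the term equals

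$$
\Delta_j(1-\cos\theta)\le\Delta_j\sin^2\theta\le\|\zeta_j-\bar\zeta_j\|^2/\Delta_j .
$$

Since $\|\zeta_j-\bar\zeta_j\|\le2Lt$, the term is always bounded by $\Omega_j(t):=2\min\{\Delta_j,(2Lt)^2/\Delta_j\}$.

In both cases $\int_0^\infty\Omega_j(t)t^{-2}dt\le8L$. The function $\Omega:=2\Omega_F+\sum_{j:\Delta_j>0}\Omega_j$ has all the stated properties. ∎

A first consequence is that the convergence statement of [8, Theorem 2.2] does not need strict complementarity. The argument is classical for piecewise smooth equations [12, 15], and we record it for comparison.

**Proposition 2.1** *Suppose that Assumption 2.1 holds and that (1.1) satisfies the LICQ at $(x_i(\lambda^*))_i$. Then, from any point close enough to $\lambda^*$, iteration (1.4) terminates in one step for $\Phi^{\min}$ and converges Q-quadratically for $\Phi^{\rm FB}$.*

*Proof* Let $J=\{j:F_{[j]}(\lambda^*)=0\}$. If $w$ is supported on $J$ and $w^TM(\lambda^*)w=0$, then each $A_i^Tw$ is a combination of the active constraint normals of block $i$. The LICQ gives $w=0$, so $M(\lambda^*)_{[JJ]}\succ0$.

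Near $\lambda^*$ we have $S_i(\lambda)\supseteq S_i(\lambda^*)$. The number $w^TM_{i,S}w$ is the maximum of $2w^TA_id-d^TQ_id$ over the directions $d$ of $S$. Hence $M(\lambda)\succeq M(\lambda^*)$.

Every limit of Newton matrices as $\lambda\to\lambda^*$ thus has the form $\operatorname{Diag}(\alpha)+\operatorname{Diag}(\beta)M$, with $M_{[JJ]}\succ0$ and $(\alpha_j,\beta_j)=(1,0)$ for $j\notin J$. A null vector $d$ of this matrix is supported on $J$ and satisfies $d_{[j]}(Md)_{[j]}\le0$ for all $j$, so $d=0$. The Newton matrices near $\lambda^*$ therefore have uniformly bounded inverses. Lemma 2.1 completes the proof. ∎

## 3 An algorithm for solving degenerate QPs

Without the LICQ, Newton matrices can be singular arbitrarily close to a solution. Even with it, the example in Sect. 1.1 shows that a uniform bound requires a safeguard. We address these two issues in turn.

### 3.1 Step computation

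Given $\lambda$ and a threshold $\tau>0$, set $v^0=\lambda$ and $P_0=I$. For $j=0,1,\dots$, choose a Newton matrix $H_j$ at $v^j$. Let $W_j$ be obtained from $H_jP_j$ by setting all singular values below $\tau$ to zero. If $W_j=0$, return the *trial point* $v=v^j$. Otherwise, set

$$
v^{j+1}=v^j-W_j^\dagger\Phi(v^j),\qquad P_{j+1}=P_j-W_j^\dagger W_j. \tag{3.1}
$$

The matrix $W_j^\dagger W_j$ projects onto a nonzero subspace of the range of $P_j$. Thus the $P_j$ are orthogonal projectors with strictly decreasing ranges, and at most $m$ steps are taken. If all singular values of $H_0$ are at least $\tau$, then $v$ is exactly the Newton iterate (1.4).

**Lemma 3.1** *Let $\bar\lambda\in\Lambda^*$, $e=\|\lambda-\bar\lambda\|$, and $\Gamma\ge(1+\ell/\tau)^m$. Suppose that the points $v^j$ lie in $\mathcal D$ and that $\Gamma\Omega(2e)\le e$. Then*

$$
\|v-\lambda\|\le2e,\qquad\|v-\bar\lambda\|\le2e,\qquad\|\Phi(v)\|\le\tau\|v-\bar\lambda\|+\Gamma\Omega(2e).
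$$

*Proof* Put $d_j=v^j-\bar\lambda$, $s_j=\Phi(v^j)-H_jd_j$, and $w_j=d_j-P_jd_0$. Since $W_j^\dagger H_jP_j=P_j-P_{j+1}$, the update (3.1) gives

$$
w_0=0,\qquad w_{j+1}=w_j-W_j^\dagger(H_jw_j+s_j).
$$

The identities $P_{j+1}P_j=P_{j+1}$ and $P_{j+1}W_j^\dagger=0$ imply $P_jw_j=0$ for all $j$.

Let $\eta=\Omega(2e)$. We claim that

$$
\ell\|w_j\|+\eta\le(1+\ell/\tau)^j\eta. \tag{3.2}
$$

This is clear for $j=0$. If it holds for $j$, then $\|w_j\|\le e$ and $\|d_j\|\le2e$, so $\|s_j\|\le\eta$ by (2.3). Hence $\|w_{j+1}\|\le\|w_j\|+(\ell\|w_j\|+\eta)/\tau$, which proves (3.2) for $j+1$.

At the final index $j$, we have $\|d_j\|\le2e$ and $\|d_j-d_0\|=\|w_j-(I-P_j)d_0\|\le2e$. Moreover, $\|H_jP_j\|<\tau$ and

$$
\Phi(v)=H_jP_jd_j+H_jw_j+s_j .
$$

The last estimate now follows from (3.2). ∎

### 3.2 Safeguarding the step

Our fallback is the projected gradient iteration

$$
u^{j+1}=\big(u^j-F(u^j)/L\big)_+. \tag{3.3}
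$$

**Lemma 3.2** *Let $\mu\in\Lambda^*$, and suppose that the closed ball with center $\mu$ and radius $\|u^0-\mu\|$ lies in $\mathcal D$. Then (3.3) stays in this ball, and for every integer $T\ge1$,*

$$
\min_{j<T}\|\Phi(u^j)\|\le\ell\sqrt{2/T}\,\|u^0-\mu\|.
$$

*Proof* By (2.1), the map $I-F/L$ is firmly nonexpansive, as is the projection. Their composition fixes $\mu$. Adding the two defining inequalities gives

$$
\|u^{j+1}-\mu\|^2\le\|u^j-\mu\|^2-\tfrac12\|u^j-u^{j+1}\|^2 .
$$

Also, $u^j-u^{j+1}=\min\{u^j,F(u^j)/L\}$. Since $L\ge1$, (2.2) yields $\|\Phi(u^j)\|\le\ell\|u^j-u^{j+1}\|$. Summing over $j<T$ proves the claim. ∎

The complete method follows. The only problem constant that it uses is $L$.

> **Algorithm 1: Safeguarded semismooth Newton method**
>
> Choose $\Phi\in\{\Phi^{\min},\Phi^{\rm FB}\}$ and $\lambda^0$, and set $\rho_0=1$. For $k=0,1,\dots$:
>
> 1. Set $r_k=\|\Phi(\lambda^k)\|$. Stop if $r_k=0$.
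> 2. Compute the trial point $v$ from $\lambda^k$ with threshold $\tau_k=1/(16\rho_k)$.
> 3. If $\|\Phi(v)\|\le r_k/8$ and $\|v-\lambda^k\|\le\rho_kr_k$, accept it: set $\lambda^{k+1}=v$ and $\rho_{k+1}=\rho_k$.
> 4. Otherwise, run (3.3) from $\lambda^k$, and let $\lambda^{k+1}$ be the first point with $\|\Phi\|\le r_k/8$. Let $\rho_{k+1}$ be the smallest of $\rho_k,2\rho_k,4\rho_k,\dots$ that is at least $4\|\lambda^{k+1}-\lambda^k\|/r_k$.

### 3.3 Rate of convergence

We measure conditioning by a number $\kappa\ge1$ such that

$$
\operatorname{dist}(\lambda,\Lambda^*)\le\kappa\|\Phi(\lambda)\| \tag{3.4}
$$

at every iterate $\lambda=\lambda^k$ that lies in $B(\lambda^*,R/2)$. Any error bound modulus on the level set $\{\|\Phi\|\le r_0\}$ will do. Corollary 3.1 shows that a finite $\kappa$ always exists in the two settings described after Assumption 2.1.

**Theorem 3.1** *There is a constant $C=C(m,p,L,\kappa)$ with the following property. Suppose that Assumption 2.1 and (3.4) hold and that $\|\lambda^0-\lambda^*\|<R/C$, which is no restriction if $R=\infty$. Then Algorithm 1 is well defined and converges to some $\bar\lambda\in\Lambda^*$. With $e_k=\|\lambda^k-\bar\lambda\|$, the following hold.*

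*(i) The error ratios are summable:*

$$
\sum_{k:\,e_k>0}\frac{e_{k+1}}{e_k}\le C,\qquad\text{and hence}\qquad e_k\le\Big(\frac Ck\Big)^ke_0\quad\text{for all }k\ge1.
$$

*(ii) At most $C$ trial points are rejected in the entire run, and the first $k$ iterations use at most $mk+C$ evaluations.*

*(iii) With $\Phi^{\min}$, the algorithm stops at an exact solution within $CN$ iterations.*

*(iv) With $\Phi^{\rm FB}$, the convergence is Q-quadratic, with an asymptotic constant that may depend on the instance.*

*Proof* If the algorithm stops, we continue $\lambda^k$ and $\rho_k$ as constant sequences. Put $\bar\rho=16\kappa$ and $\Gamma=(1+16\ell\bar\rho)^m$.

*Step 1: convergence.* Since $r_0\le\ell\|\lambda^0-\lambda^*\|$, we can take $C$ so large that the closed ball $\mathcal B$ with center $\lambda^0$ and radius $(2\bar\rho+2\kappa+\Gamma)r_0$ lies in $B(\lambda^*,R/2)$. We show by induction that all generated points lie in $\mathcal B$ and that

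$$
\rho_{k+1}\le\bar\rho,\qquad r_{k+1}\le r_k/8,\qquad\|\lambda^{k+1}-\lambda^k\|\le\rho_{k+1}r_k. \tag{3.5}
$$

The induction hypothesis gives $\|\lambda^k-\lambda^0\|\le2\bar\rho r_0$. Each step in (3.1) has length at most $\|\Phi(v^j)\|/\tau_k$ and multiplies the residual by at most $1+\ell/\tau_k$. Thus all $v^j$ lie within $\Gamma r_k$ of $\lambda^k$. If $v$ is accepted, then (3.5) is immediate.

If $v$ is rejected, apply Lemma 3.2 with a solution $\mu$ nearest to $\lambda^k$. By (3.4), the fallback ends within $\lceil128\ell^2\kappa^2\rceil$ steps and stays within $2\kappa r_k$ of $\lambda^k$. The doubling rule then gives $\rho_{k+1}\le\max\{\rho_k,16\kappa\}$, and (3.5) follows.

By (3.5), the iterates converge to some $\bar\lambda\in\Lambda^*$, and

$$
r_k/\ell\le e_k\le2\bar\rho\,r_k. \tag{3.6}
$$

From now on, $\Omega$ is the function of Lemma 2.1 for this limit $\bar\lambda$. We consider only indices $k$ with $r_k>0$.

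*Step 2: all but boundedly many indices are good.* Put $t_k=4\bar\rho r_k\ge2e_k$ and $\omega_k=\Omega(t_k)/r_k$. The intervals $[t_k,2t_k]$ are disjoint. The integral of $\Omega(t)/t^2$ over the $k$th interval is at least $\Omega(t_k)/(2t_k)$. Thus (2.4) gives

$$
\sum_k\omega_k\le8\bar\rho V. \tag{3.7}
$$

Let $s=\lceil\log_8(2\bar\rho)\rceil$. Call $k$ *good* if

$$
\rho_{k+s+1}=\rho_k\qquad\text{and}\qquad\omega_k\le1/(8\bar\rho\ell\Gamma).
$$

The sequence $\rho_k$ changes at most $\log_2\bar\rho$ times. Together with (3.7), this bounds the number of indices that are not good by

$$
C_0:=(s+1)\log_2\bar\rho+64\bar\rho^2\ell\Gamma V.
$$

*Step 3: good indices give accepted, fast steps.* Let $k$ be good. Sum the steplengths in (3.5) from $k+1$ onward, using the bound $\rho_k$ for the first $s$ terms and $\bar\rho$ for the rest. This gives

$$
e_{k+1}\le\tfrac87\big(\rho_k+8^{-s}\bar\rho\big)r_{k+1}\le2\rho_kr_{k+1}. \tag{3.8}
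$$

By (3.6), we also have $\Gamma\Omega(2e_k)\le\Gamma\ell\omega_ke_k\le e_k/(8\bar\rho)$, so Lemma 3.1 applies.

Suppose that the trial point $v$ were rejected. Since $\rho_{k+1}=\rho_k$, the fallback step has length at most $\rho_kr_k/4$. Then (3.8) gives

$$
e_k\le\rho_kr_k/4+2\rho_kr_k/8=\rho_kr_k/2.
$$

Lemma 3.1 now yields

$$
\|v-\lambda^k\|\le2e_k\le\rho_kr_k,\qquad\|\Phi(v)\|\le2\tau_ke_k+\frac{e_k}{8\bar\rho}\le\frac{e_k}{4\rho_k}\le\frac{r_k}8 .
$$

So $v$ passes both tests, which is a contradiction. Hence $\lambda^{k+1}=v$.

Combining (3.8) with Lemma 3.1 gives $e_{k+1}\le e_{k+1}/8+2\bar\rho\Gamma\Omega(t_k)$. With $C_1:=3\ell\bar\rho\Gamma$, we conclude that

$$
r_{k+1}\le C_1\Omega(t_k)=C_1\omega_kr_k\qquad\text{for all good }k. \tag{3.9}
$$

*Step 4: conclusions.* By (3.5), (3.7), and (3.9),

$$
\sum_k r_{k+1}/r_k\le C_0/8+8\bar\rho VC_1.
$$

By (3.6), $e_{k+1}/e_k\le2\bar\rho\ell\,r_{k+1}/r_k$. This proves the first bound in (i). The second follows from the arithmetic–geometric mean inequality.

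Rejections occur at no more than $C_0$ indices. Each costs at most $\lceil128\ell^2\kappa^2\rceil$ additional evaluations, and each trial point costs at most $m$. This proves (ii).

For (iii), let $k$ be good. If $\Omega$ has no jump in $(0,t_k]$, then (3.9) gives $r_{k+1}=0$. Otherwise, let $d$ be the largest jump point in $(0,t_k]$. Monotonicity and (2.4) give $\Omega(t_k)=\Omega(d)\le Vd$, so $t_{k+1}\le4\bar\rho C_1Vd$. After $s':=\lceil\log_8(4\bar\rho C_1V)\rceil+1$ further iterations, the sequence $t_j$ is below $d$. Each jump point is therefore associated with at most $s'+1$ good indices. The total number of iterations is at most $C_0+1+(s'+1)(NK+m)$.

Finally, all large $k$ are good. Statement (iv) thus follows from (3.6), (3.9), and $\Omega(t)=O(t^2)$. ∎

**Corollary 3.1** *The conclusions of Theorem 3.1 hold, for some finite $\kappa$, in each of the following cases:*

*(a) all $Q_i\succ0$, problem (1.1) is feasible, and $\lambda^0$ is arbitrary;*

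*(b) the subproblem SSOSC holds at a KKT point of (1.1) with multiplier $\lambda^*$, and $\lambda^0$ is close enough to $\lambda^*$.*

*Proof* We use Robinson's theorem [21]. If a continuous piecewise affine map on a polyhedron has a zero, then the distance to its zero set is at most a constant times the residual, wherever the residual is small enough. This applies to $\Phi^{\min}$, and by (2.2) the same bound holds for $\Phi^{\rm FB}$.

In case (a), Lemma 3.2 shows that the algorithm is well defined and that $r_k\to0$. Hence (3.4) holds along the iterates with some finite $\kappa$.

In case (b), apply Robinson's theorem on a small cube centered at $\lambda^*$. Then decrease $R$ so that $\mathcal D$ lies in the cube and the residual is small on $\mathcal D$. A zero nearest to a point of $B(\lambda^*,R/2)$ lies in $\mathcal D$, so (3.4) holds on all of $B(\lambda^*,R/2)$. ∎

## 4 A lower bound for dual decomposition methods

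For strictly convex blocks, let $g(\lambda)$ be the average of the optimal values of (1.2), minus $\lambda^Tb$. This dual function is concave, and $\nabla g=-F$. We now consider arbitrary deterministic methods that choose points adaptively and receive $g$, $F$, and $M$ at each of them.

**Theorem 4.1** *Let $N$ be even with $N\ge8(k+1)$. For every deterministic method that makes $k$ evaluations and then returns a point $\hat\lambda$, there is an instance of (1.1) with $m=n=p=1$ and $Q_i=A_i=1$ such that:*

*(i) the ICP has a unique solution $\lambda^*\in[\frac12,\frac32]$, one may take $L=1$, and (3.4) holds on $\mathbb R$ with $\kappa=5$ for both operators;*

*(ii) $|\hat\lambda-\lambda^*|\ge\frac12\big(128(k+1)\big)^{-(k+1)}$.*

*Proof* Take $b=-1/2$ and group the blocks in pairs. A pair with parameters $(s,s')$ consists of a block with $q_i=-s$ and $\mathcal X_i=(-\infty,0]$, and a block with $q_i=0$ and $\mathcal X_i=[-s',\infty)$. Then

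$$
F(\lambda)=\frac{\lambda-1}2+\frac1N\sum_{\text{pairs}}\big((\lambda-s)_+-(\lambda-s')_+\big).
$$

To the left of all breakpoints, $g(\lambda)=\lambda/2-\lambda^2/4$, whatever the parameters. A pair with $s=s'$ is called *idle*. Away from $s$, its contributions to $g$, $F$, and $M$ do not depend on $s$.

The tent function $T_{c,h}(\lambda)=(h-|\lambda-c|)_+$ is the sum of the terms for the pairs $(c-h,c)$ and $(c+h,c)$. Exchanging $s$ and $s'$ produces $-T_{c,h}$. Put

$$
\nu=\Big\lfloor\frac N{8(k+1)}\Big\rfloor,\qquad\eta=\frac\nu N\in\Big[\frac1{16(k+1)},\frac1{8(k+1)}\Big].
$$

By using $4\nu$ idle pairs, we can add $\eta(T_{c,h}-T_{c+2h,h})$ to $F$. This function has integral zero, so $g$, $F$, and $M$ are unchanged outside $[c-h,c+3h]$. There are enough pairs for $k+1$ such changes. Each alters the slopes of $F$ by at most $\eta$, so they remain in $[3/8,5/8]$.

We treat $\hat\lambda$ as query number $k+1$ and start with all pairs idle. Pairs that remain idle are placed, at the end, at a point that was never queried. Let $d_j=\frac12(\eta/8)^j$. We maintain the property that, after $j$ queries, the root $\mu_j$ of the current $F$ is at distance at least $d_j$ from all of them. Initially $\mu_0=1$.

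If the next query is at distance at least $d_{j+1}$ from $\mu_j$, we change nothing. Otherwise, before answering, we make the change above with $c=\mu_j$ and $h=d_j/4$. Earlier answers remain valid, since no earlier query lies in $[c-h,c+3h]$. The new value of $F$ at $\mu_j$ is $\eta d_j/4$, so

$$
\tfrac25\eta d_j\le|\mu_{j+1}-\mu_j|\le\tfrac23\eta d_j .
$$

The new root is at distance at least $(\frac25-\frac18)\eta d_j\ge d_{j+1}$ from the new query. It is at distance at least $(1-\frac23\eta)d_j\ge d_{j+1}$ from the earlier ones. The property is therefore maintained.

The root moves by less than $1/2$ in total. The final root $\lambda^*$ is thus positive and is the unique solution of the ICP. The bound $|\hat\lambda-\lambda^*|\ge d_{k+1}$ gives (ii). The slope bound gives $|\Phi^{\min}(\lambda)|\ge\frac38|\lambda-\lambda^*|$, and (2.2) completes the proof of (i). ∎

On the class described in (i), Algorithm 1 started at $\lambda^0=1$ uses $k+O(1)$ evaluations for $k$ iterations. Theorems 3.1 and 4.1 therefore show that the optimal worst-case number of evaluations, taken over all $N$, is

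$$
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0.
$$

For $m=1$, the algorithm thus attains even the leading constant. Exact solution takes a number of evaluations of order $N$ in the worst case. Appending redundant coupling constraints gives the same orders for any fixed $m$.

## 5 The unmodified iteration for most right-hand sides

By Theorem 4.1, no deterministic method has a quadratic rate that is uniform over instances. The obstruction is an accumulation of breakpoints near the solution. We now show that, for any choice of strictly convex blocks, this happens for few right-hand sides. Note that $y_i$, $M$, and $L$ do not depend on $b$.

**Theorem 5.1** *Suppose that all $Q_i\succ0$, and let $\Theta\ge1$. There are constants $c,C>0$, depending only on $(m,p,L,\Theta)$, with the following property. For each $\delta\in(0,1)$ there is a set $\mathcal E_\delta\subset\mathbb R^m$ of Lebesgue measure at most $C\delta$ such that, if $b\notin\mathcal E_\delta$ and $\lambda^*$ solves (1.3) with $\|\lambda^*\|_\infty,\|F(\lambda^*)\|_\infty\le\Theta$, then:*

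*(i) for either operator and any $\lambda^0$ with $\|\lambda^0-\lambda^*\|\le c\delta^4$, iteration (1.4) is well defined and $\|\lambda^k-\lambda^*\|\le\delta^2\,2^{-2^k}$ for all $k$;*

*(ii) with $\Phi^{\min}$ and such a $\lambda^0$, the iteration reaches $\lambda^*$ within $\lceil\log_2\log_2(2N)\rceil+1$ steps;*

*(iii) from any $u^0$, iteration (3.3) enters the ball in (i) within $1+C\delta^{-9}\|u^0-\lambda^*\|^2$ steps.*

*Proof* In this proof, $C$ denotes constants depending only on $(m,p,L,\Theta)$.

*Step 1: the exceptional set.* If $\lambda^*$ is as in the statement, then $z=\lambda^*-F(\lambda^*)$ lies in $\mathcal Z=[-\Theta,\Theta]^m$. Moreover, $\lambda^*=z_+$ and

$$
b=\mathcal N(z):=\frac1N\sum_iy_i(z_+)+(-z)_+ .
$$

The map $\mathcal N$ is $2L$-Lipschitz.

For block $i$, consider the affine functions $z\mapsto(y_{i,S}-y_{i,S'})_{[j]}(\Pi_Jz)$, over all faces $S,S'$, indices $j$, and index sets $J$. The nonconstant ones vanish on at most $m2^mK^2$ hyperplanes. Let $\sigma_i(z)\in[0,\infty]$ be the distance from $z$ to their union.

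Put $J=J(z)=\{j:z_{[j]}>0\}$, and let $U_i$ be the set of points supported on $J$ at distance less than $\sigma_i(z)$ from $z_+$. On $U_i$, each component of each difference $y_{i,S}-y_{i,S'}$ is constant or has no zero. Any two of the maps $y_{i,S}$ therefore agree everywhere on $U_i$ or nowhere on it. Since $y_i$ is continuous and $U_i$ is connected,

$$
y_i=y_{i,S_i(z_+)}\quad\text{on }U_i. \tag{5.1}
$$

Let $\pi_i=(1+L_i)/N$, so that $\sum_i\pi_i\le2L$. Define

$$
\begin{aligned}
\mathcal Z_1&=\{z\in\mathcal Z:\ \min_j|z_{[j]}|<\delta\},\\
\mathcal Z_2&=\Big\{z\in\mathcal Z:\ \textstyle\sum_{i:\sigma_i(z)<t}\pi_i>t/\delta\ \text{ for some }t>0\Big\},\\
\mathcal Z_3&=\{z\in\mathcal Z\setminus(\mathcal Z_1\cup\mathcal Z_2):\ M(z_+)_{[JJ]}\text{ has an eigenvalue below }\delta\},
\end{aligned}
$$

and let $\mathcal E_\delta=\mathcal N(\mathcal Z_1\cup\mathcal Z_2\cup\mathcal Z_3)$. Clearly $\mathcal Z_1$ has measure at most $C\delta$.

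To bound $\mathcal Z_2$, give each hyperplane of block $i$ its surface measure multiplied by $\pi_i$. Let $\nu$ be the sum of these measures, restricted to $[-\Theta-4L,\Theta+4L]^m$. Its total mass is at most $C$. If $t$ witnesses $z\in\mathcal Z_2$, then $t<2L$ and $\nu(B(z,2t))\ge t^m/(C\delta)$. The Hardy–Littlewood maximal inequality states that the set where $\sup_{r>0}r^{-m}\nu(B(z,r))>a$ has measure at most $C\nu(\mathbb R^m)/a$. Hence $\mathcal Z_2$ has measure at most $C\delta$.

For $z\in\mathcal Z\setminus\mathcal Z_2$, letting $t$ decrease to $\sigma_i(z)$ gives

$$
\sigma_i(z)\ge\delta\pi_i\ge\delta/N. \tag{5.2}
$$

By (5.1), the map $\mathcal N$ is therefore affine near each $z\in\mathcal Z_3$. Its Jacobian determinant there has absolute value $\det M(z_+)_{[JJ]}\le\delta L^{m-1}$. By the area formula, $\mathcal N(\mathcal Z_3)$ has measure at most $C\delta$. Since $\mathcal N$ is Lipschitz, the same is true of $\mathcal E_\delta$.

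*Step 2: the linearization error.* Let $b\notin\mathcal E_\delta$. Then $z=\lambda^*-F(\lambda^*)$ lies in none of the three sets. For $\lambda\ne\lambda^*$, put

$$
e=\|\lambda-\lambda^*\|,\qquad\lambda'=\Pi_J\lambda,\qquad s=\|\lambda-\lambda'\|,\qquad w=\max\{e,\sqrt s\}.
$$

Assume that $w\le c_0\delta^2$, where $c_0\in(0,1)$ is a small constant.

Let $D_i=y_{i,S_i(\lambda)}-y_{i,S_i(\lambda^*)}$. As in Lemma 2.1, we always have $\|D_i(\lambda^*)\|\le2L_ie$.

Suppose now that $\sigma_i=\sigma_i(z)\ge2e$. Then $\lambda'\in U_i$, and (5.1) gives

$$
\|D_i(\lambda')\|=\|y_{i,S_i(\lambda)}(\lambda')-y_i(\lambda')\|\le2L_is.
$$

Each component of $D_i$ is constant or has no zero on $U_i$. Its gradient in the coordinates $J$ thus has norm at most $|D_{i[j]}(\lambda^*)|/\sigma_i$. In particular, $|D_{i[j]}(\lambda')|\ge\frac12|D_{i[j]}(\lambda^*)|$. We obtain

$$
\|D_i(\lambda^*)\|\le4L_is,\qquad\|(M_{i,S_i(\lambda)}-M_{i,S_i(\lambda^*)})\Pi_J\|\le4L_is/\sigma_i. \tag{5.3}
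$$

Let $E$ be given by (2.6) with $\bar\lambda=\lambda^*$. Split the blocks according to whether $\sigma_i\ge2e$, and use $z\notin\mathcal Z_2$. This gives

$$
\|E\|\le4Ls+4e^2/\delta\le8Lw^2/\delta. \tag{5.4}
$$

Splitting instead at $\sigma_i\ge2w$ gives $\|(M(\lambda)-M(\lambda^*))\Pi_J\|\le2Lw+4w/\delta$. For small $c_0$, it follows that

$$
M(\lambda)_{[JJ]}\succeq\tfrac\delta2I. \tag{5.5}
$$

*Step 3: the Newton step.* Put $\Delta_j=|z_{[j]}|\ge\delta$. For small $c_0$ we have $2Le\le\Delta_j/2$. In the notation of Lemma 2.1, this gives $\|\zeta_j\|\ge\Delta_j/2$ and $|\sin\theta|\le1/2$. Hence $\beta_j\ge1/2$ for $j\in J$, and $\alpha_j\ge1/2$ for $j\notin J$.

Let $\gamma_j=\alpha_j/\beta_j$ for $j\in J$, and $\gamma_j=\beta_j/\alpha_j$ for $j\notin J$. For $\Phi^{\min}$, all $\gamma_j$ vanish. For $\Phi^{\rm FB}$, the inequality $1-\cos\theta\le\sin^2\theta$ gives

$$
\gamma_j\le8F_{[j]}(\lambda)^2/\Delta_j^2\le8L^2e^2/\Delta_j^2\quad(j\in J),\qquad\gamma_j\le8\lambda_{[j]}^2/\Delta_j^2\quad(j\notin J).
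$$

Write the next iterate as $\lambda^*+d$, and let $M=M(\lambda)$. By (2.5), the Newton equations are equivalent to

$$
\begin{aligned}
(Md)_{[j]}+\gamma_jd_{[j]}&=-E_{[j]}-\gamma_j\Delta_j&&(j\in J),\\
d_{[j]}+\gamma_j(Md)_{[j]}&=-\gamma_j(\Delta_j+E_{[j]})&&(j\notin J).
\end{aligned} \tag{5.6}
$$

If all $\gamma_j$ are replaced by zero, the matrix of this system is block triangular. By (5.5), its inverse has norm at most $C/\delta$. The terms in $\gamma_j$ perturb it by at most $Ce^2/\delta^2\le Cc_0^2\delta^2$. For small $c_0$, system (5.6) is therefore nonsingular with inverse norm at most $C/\delta$. By (5.4), its right-hand side has norm at most $Cw^2/\delta$.

Marking the quantities at the next iterate with a plus sign, we get $e^+\le Cw^2/\delta^2$. For small $c_0$, this implies $\|E\|+Le^+\le\delta$. The second line of (5.6) then gives $|d_{[j]}|\le2\gamma_j\Delta_j\le16\lambda_{[j]}^2/\delta$ for $j\notin J$. Hence $s^+\le16s^2/\delta$, and

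$$
w^+\le C_2w^2/\delta^2
$$

for a constant $C_2\ge1$ that does not depend on $c_0$.

Take $c_0\le1/(2C_2)$ and $c=c_0^2$. If $e_0\le c\delta^4$, then $w_0\le c_0\delta^2$. By induction, $w_k$ is nonincreasing and $C_2w_k/\delta^2\le2^{-2^k}$. This proves (i).

For $\Phi^{\min}$, system (5.6) gives $s_k=0$ for all $k\ge1$. At $k=\lceil\log_2\log_2(2N)\rceil$, part (i) and (5.2) give $2e_k\le\delta/N\le\sigma_i$ for every $i$. Then $E=0$ by (5.3), and so $d=0$. This proves (ii).

*Step 4: entering the ball.* Put $\epsilon=c\delta^4$ and $f=-g$. Let $\lambda\ge0$ satisfy $e=\epsilon$. If $s\ge\epsilon/2$, then convexity gives

$$
f(\lambda)-f(\lambda^*)\ge F(\lambda^*)^T(\lambda-\lambda^*)\ge\delta\epsilon/2.
$$

Otherwise $\|\lambda'-\lambda^*\|\ge\epsilon/2$. Since $F_{[j]}(\lambda')>0$ for $j\notin J$, convexity and (5.5) give

$$
f(\lambda)\ge f(\lambda')\ge f(\lambda^*)+\delta\epsilon^2/16.
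$$

By convexity, $f(\lambda)-f(\lambda^*)\ge\delta\epsilon^2/16$ for all $\lambda\ge0$ with $e\ge\epsilon$. Part (iii) now follows from the standard estimate $f(u^j)-f(\lambda^*)\le L\|u^0-\lambda^*\|^2/(2j)$ for (3.3); see [2, Theorem 3.1]. ∎

## 6 Conclusion

Of the three assumptions in [8, Theorem 2.2], a safeguarded semismooth Newton method needs only the subproblem SSOSC. For fixed $(m,p,L,\kappa)$, it converges at the rate $(C/k)^k$, whatever the number of blocks and the complementarity margins. No deterministic method based on the same evaluations has a better order of complexity. For strictly convex blocks, bounded multipliers and slacks, and most right-hand sides, the unmodified iteration has a uniform R-quadratic rate.

The results have limits. Our constants grow exponentially in $m$ and $p$, and the modulus $\kappa$ can be large. For indefinite problems, the guarantee is local and concerns KKT points. We have not tested Algorithm 1 numerically.

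## Appendix: Semialgebraic subproblem constraints

Polyhedrality can be replaced by bounded description complexity. This covers, for instance, second-order cone and semidefinite constraints of fixed size.

Suppose that all $Q_i\succ0$. Let each $\mathcal X_i$ be nonempty, closed, and convex, and described by a Boolean combination of at most $p$ polynomial inequalities of degree at most $p$. Then $y_i$ is semialgebraic and $L_i$-Lipschitz with $L_i=\|A_i\|^2\|Q_i^{-1}\|$. Define $L$ from these constants as before. Set $M(\lambda)=-\frac1N\sum_iY_i$, where $Y_i$ is any element of the Clarke Jacobian $\partial y_i(\lambda)$.

**Theorem A.1** *In this setting, suppose that (1.3) has a solution and that (3.4) holds at the iterates. Then Algorithm 1 converges to a solution from any starting point, and parts (i) and (ii) of Theorem 3.1 hold with $C=C(m,n,p,L,\kappa)$.*

*Proof* The map $F$ is the $L$-Lipschitz gradient of a convex function. Thus $I-F/L$ is firmly nonexpansive, and Lemma 3.2 remains valid. It suffices to establish (2.3) and (2.4) with some $V=V(m,n,p,L)$, and only the bound on $E$ needs to change. We use a quantitative form of the curve selection argument in [3].

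Fix $i$ and $\bar\lambda$, and for $t>0$ let

$$
\chi(t)=\max\big\{\|y_i(\bar\lambda+h)-y_i(\bar\lambda)-Yh\|:\ \|h\|=t,\ Y\in\partial y_i(\bar\lambda+h)\big\}\le2L_it.
$$

By definable choice [10], a maximizer $(h(t),Y(t))$ can be chosen semialgebraically in $t$, $\bar\lambda$, and the block data jointly. Put

$$
a(t)=h(t)/t,\qquad u(t)=\big(y_i(\bar\lambda+h(t))-y_i(\bar\lambda)\big)/t .
$$

By the monotonicity and uniform finiteness theorems [10], the half-line $(0,\infty)$ splits into finitely many points and at most $K'=K'(m,n,p)$ open intervals. On each interval, $\chi$ and all components of $a$ and $u$ are $C^1$ and monotone.

Clarke Jacobians of Lipschitz semialgebraic maps satisfy the chain rule almost everywhere along absolutely continuous curves [4]. Hence $(tu)'=Y(ta)'$ for almost every $t$, and so

$$
\frac{\chi(t)}{t^2}=\frac{\|u-Ya\|}t=\|Ya'-u'\|\le L_i\|a'\|+\|u'\|.
$$

Since $\|a\|=1$ and $\|u\|\le L_i$, the integral of $\chi(t)/t^2$ over each interval is at most $4mL_i$.

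Let $\chi_i(t)=\sup_{0<s\le t}\chi(s)$, with $\chi_i(0)=0$. On an interval with left endpoint $t_0$, monotonicity of $\chi$ and the bound $\chi(s)\le2L_is$ give $\chi_i(t)\le\chi(t)+2L_it_0$. Therefore

$$
\int_0^\infty\chi_i(t)t^{-2}\,dt\le(4m+2)K'L_i.
$$

The proof of Lemma 2.1 now gives (2.3) and (2.4), with $\Omega_F=\frac1N\sum_i\chi_i$ and $V=(8m+4)K'L+8mL$. ∎
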